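# Neither Loop Has to Be Fast: Adaptive Outer Loop Control of Ultimately Bounded, Minimum-Phase Robotic Systems From Sparse, Randomly Timed Readings

Claude

*Autonomous unpublished manuscript*

**Abstract—** Commercial robots are driven through a sealed inner servo by a slow, delayed outer loop. Kinematic control assumes that the servo is fast. The dynamic modularity approach of Wang et al. drops that assumption but treats the outer loop as continuous. This paper shows that both idealizations can be dropped together.

We consider any known compact, smoothly parameterized family of servoed robots whose command channel is minimum phase and whose motion is ultimately bounded under bounded commands. This includes damped rigid and flexible-joint arms under a PI velocity servo, or a PID position servo with a limited integrator, for all positive gains. For every $h>0$ and $D\ge0$, we construct an outer loop that reads only link positions, at partly random instants at least $h$ apart, receives them with delay $D$, and sends smooth command segments. From every initial state, the expected energy of the joint-space tracking error is at most a constant plus $e^{O(1+h+D)}$ times the energy of a bounded disturbance and a noise term. Without disturbance and noise, the error tends to zero almost surely. No persistent excitation is needed.

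One-joint examples show that periodic sampling cannot give such a bound in general, and that exponential growth of the gain is unavoidable. For analytic dynamics and exact data, we also obtain finite-time tracking under an ordinary linear PID servo, without a robustness guarantee.

## I. Introduction

A sealed joint servo makes a robot easy to use, but it leaves the user only a position or velocity command, exchanged over a slow link. Control theory has treated this architecture in two stages:

1. Kinematic control neglects the robot dynamics, which is justified when the *inner* loop is fast.
2. The dynamic modularity approach of Wang, Ren, Cheah, Xie, and Lyu [1] adapts to the unknown dynamics and servo gains. Its proofs take the *outer* loop to be continuous and free of delay.

Yet the outer loop is the slow one. In the UR10 experiment of [1] its period is about 0.2 s, and Sec. IV-D of [1] warns that slow updating can destabilize fast motions. Can an uncertain closed robot track accurately when neither loop is fast?

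Later work on closed architectures has removed a stability hypothesis on the estimated PID gains [2], weakened the assumptions on the servo [3], and treated joint elasticity [4], [5]. Long sampling periods and delays can be compensated by predictors when the model is known [6]. Batch least squares gives finite-time adaptation when the state is recorded continuously [7]. The closest general result on uncertainty is that of Ho et al. [8]. For discrete-time systems with measured state, they bound the number of steps at which a specification with a robustness margin is violated. This does not give exact tracking between samples. Slow feedback also has real limits: for some nonparametric classes, no controller stabilizes beyond a critical sampling period [9, Thm. 5.1].

In this paper, we answer the question for compact families that are minimum phase and ultimately bounded (Assumptions 1 and 2). Given stored command segments and a randomized reading clock, Theorem 1 provides global tracking with a finite $\mathcal L_2$ disturbance gain at every sampling rate and delay. The servo need not stabilize the desired motion, its internal states are not read, and the parameters may enter nonlinearly. To our knowledge, such a result is new even for a rigid arm under a PI velocity servo.

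We first construct a command generator whose tracking error is controlled by its estimation errors. We then turn the sparse readings into a prediction of the continuous motion and its derivatives, with square-summable error. The main observation is that one position reading at a random time gives an unbiased gradient of that error, up to noise. Finally, Sec. IV gives two impossibility examples and an exact-data result that does not require Assumption 2.

Several ingredients have precedents. Generic samples determine states and parameters [10], [11], and random sampling prevents aliasing [12], [13]. Moving derivatives onto a test function is the modulating function method [14]. The gradient estimates follow [15], adaptation in a kernel space appears in [16], and switching on an accumulated error goes back at least to [17].

## II. Preliminaries

### A. The Outer Loop

Let $q\in\mathbb R^n$ be the link position and $u$ the position command, so that $\dot u$ is the velocity command. An *$(h,D)$-outer loop* obeys two rules:

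- It chooses reading instants, any two at least $h$ apart. A reading at time $t$ returns $q(t)+\nu(t)$.
- The command $u(t)$, and the decision to read at $t$, are measurable functions of a private random seed and the readings taken before $t-D$.

The drive thus plays back a stored command segment between updates. The reference $q_d$ is known in advance and smooth, and it and each of its derivatives are bounded.

The noise $\nu$ and the disturbance $d$ below satisfy $|\nu|,|d|\le\bar d$ for a known $\bar d>0$. They may be fixed signals or causal measurable functionals of $u$. Expectations are over the seed.

### B. Dynamics of the Servoed Robot

Fix $r\ge2$ and $s\ge1$, and write
$$X=(q,\dots,q^{(r-1)})\in\mathbb R^N,\qquad Z=(X,q^{(r)}),\qquad U=(u,\dots,u^{(s)}).$$
Define $X_d$ from $q_d$ in the same way. The robot and its servo are described by
$$A_\theta(X)q^{(r)}+b_\theta(X,u)=P_\theta\!\left(\tfrac{d}{dt}\right)u+d, \tag{1}$$
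where $P_\theta$ is an $n\times n$ matrix polynomial of degree $s$. The unknown $\theta$ lies in a known compact set $\Theta\subset\mathbb R^p$.

*Assumption 1 (smoothness and minimum phase):* $A$, $b$, and $P$ are known and smooth in all arguments, including $\theta\in\mathbb R^p$. On compact sets of $(X,\theta)$, $b$ and each of its $\theta$-derivatives are bounded uniformly in $u$. For $\theta\in\Theta$, $A_\theta(X)$ and the leading coefficient of $P_\theta$ are invertible, and $\det P_\theta$ is Hurwitz.

*Assumption 2 (ultimate boundedness):* There are finite functions $\varrho(R)$, $\varrho'(R,\Delta)$, and $t_*(R,\Delta)$ with the following property for all $\theta\in\Theta$. If $|X(t_1)|\le\Delta$, and $|U|\le R$ and $|d|\le\bar d$ on $[t_1,t]$, then $|X(t)|\le\varrho'(R,\Delta)$. If also $t\ge t_1+t_*(R,\Delta)$, then $|X(t)|\le\varrho(R)$.

### C. Manipulators That Satisfy the Assumptions

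Let $\mathcal N(q)=M(q)\ddot q+\mathcal C(q,\dot q)\dot q+B\dot q+g(q)$ be smooth, with the usual properties of damped revolute arms.

*Property 1:* $M$ is symmetric, bounded, and uniformly positive definite. $B$ is symmetric positive definite, and $g$ is bounded.

*Property 2:* $\dot M=\mathcal C+\mathcal C^T$, and $|\mathcal C(q,\dot q)|$ is at most a constant times $|\dot q|$.

With motor position $q_m$, a rigid arm obeys $\mathcal N(q)=\tau$ and $q_m=q$. A flexible-joint arm obeys
$$\mathcal N(q)=K_s(q_m-q),\qquad J\ddot q_m+B_m\dot q_m+K_s(q_m-q)=\tau .$$
The servo is $\tau=K_D(\dot u-\dot q_m)+K_P(u-q_m)+\iota$, where either
$$\iota=d\qquad\text{or}\qquad \dot\iota=-k_a\iota+K_I\tanh(u-q_m)+d. \tag{2}$$
The first case is the PI velocity servo of [1]. The second is a PID position servo with a limited integrator, with any leak rate $k_a>0$. The matrices $K_s,J,B_m,K_D,K_P,K_I$ are diagonal and positive definite. All data depend smoothly on $\theta$ near $\Theta$, and Properties 1 and 2 hold uniformly there.

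*Proposition 1:* Each of these four systems has the form (1) and satisfies Assumptions 1 and 2.

*Proof:* Substitute $q_m=q$ or $q_m=q+K_s^{-1}\mathcal N(q)$ into the motor equation. In the PID case, also apply $\frac d{dt}+k_a$. This gives (1) with $r\in\{2,3,4,5\}$ and with $A=M$ or $A=JK_s^{-1}M$. The polynomial $P(z)$ is $K_Dz+K_P$ or $(z+k_a)(K_Dz+K_P)$. After a cutoff in $\theta$ away from $\Theta$, Assumption 1 follows.

Given $U$, the vector $X$ and the physical state determine each other continuously, so it suffices to bound the latter. By (2), $\iota$ is uniformly bounded and uniformly ultimately bounded. With $y=q$ or $y=(q,q_m)$, the remaining equations are
$$\mathsf M\ddot y+\mathsf C\dot y+\mathsf B\dot y+\mathsf Ky=f.$$
Here $\mathsf M,\mathsf C$ inherit Properties 1 and 2, $\mathsf B,\mathsf K$ are symmetric positive definite, and $|f|\le c(1+R+|\iota|)$.

Using a normalized cross term as in [18], set $\phi=y/\sqrt{1+|y|^2}$ and
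$$V=\tfrac12\dot y^T\mathsf M\dot y+\tfrac12y^T\mathsf Ky+\alpha\phi^T\mathsf M\dot y .$$
Then
$$\dot V=-\dot y^T\mathsf B\dot y+\dot y^Tf+\alpha\big[\dot\phi^T\mathsf M\dot y+\phi^T(\mathsf C^T\dot y-\mathsf B\dot y-\mathsf Ky+f)\big].$$
We have $|\phi|\le1$, $|\dot\phi|\le|\dot y|$, and $\phi^T\mathsf Ky\ge\lambda_{\min}(\mathsf K)(|y|-1)$. For small $\alpha>0$, therefore,
$$\dot V\le-c'(|\dot y|^2+|y|)+c(1+|f|^2),\qquad c'>0.$$
Up to an additive constant, $V$ lies between two positive definite quadratic forms. Assumption 2 follows. ∎

## III. Adaptive Control With a Slow Outer Loop

Time is divided into cycles $I_k=[T_k,T_{k+1}]$, where $T_k=kL$ and $L\ge1$ is fixed in (8). Constants may change from line to line:

- $c$ depends only on the family, $\bar d$, $q_d$, the exponent $\kappa$ in Theorem 1, and the order of any derivative being bounded.
- $C$ denotes a positive constant that is at most $e^{cL}$.
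- $C_0$ may also depend on $L$ and $|X(0)|$.

Fix a smooth nondecreasing function $\beta$ that equals 0 near $(-\infty,0]$ and 1 near $[1,\infty)$.

### A. A Linear Parameterization

Let $O\supset\Theta$ be an open ball and let $\mathcal H$ be the Sobolev space $H^p(O)$. Since $\mathcal H$ embeds in a Hölder space, there are elements $\mu^\theta\in\mathcal H$, continuous in $\theta$, with $\langle\varphi,\mu^\theta\rangle=\varphi(\theta)$. The set $\mathcal K=\{\mu^\theta:\theta\in\Theta\}$ is compact.

For $\lambda\in\mathcal H$, define $A[\lambda](X)=\langle A_\cdot(X),\lambda\rangle$ entrywise, and define $b[\lambda]$ and $P[\lambda]$ likewise. Put
$$Y(Z,U)\lambda=A[\lambda](X)q^{(r)}+b[\lambda](X,u)-P[\lambda]\!\left(\tfrac d{dt}\right)u. \tag{3}$$
This is linear in $\lambda$, and (1) reads $Y(Z,U)\mu^\theta=d$.

We use only those $\lambda$ within a fixed small distance of $\mathcal K$. Then $P[\lambda]$ stays in a compact set of polynomials with invertible leading coefficient $P_s[\lambda]$ and Hurwitz determinant.

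### B. Generation of the Command

Suppose that cycle $k$ is supplied with a model $\lambda_k$ and a prediction $\hat X_k=(\hat X_{k,0},\dots,\hat X_{k,r-1})$ of $X(T_k)$. Let $R_0=\max\{\varrho(1),\sup|X_d|\}$. Call the cycle *tracking* if $k\ge2$ and $|\hat X_k|\le R_0+1$, and *resting* otherwise.

For a tracking cycle, define for $t\ge T_k$ the plan
$$\bar q_k(t)=q_d(t)+[1-\beta(t-T_k)]\sum_{j<r}\frac{(t-T_k)^j}{j!}\big[\hat X_{k,j}-q_d^{(j)}(T_k)\big], \tag{4}$$
with associated vectors $\bar X_k,\bar Z_k$. It starts at $\hat X_k$ and equals $q_d$ after one time unit. Set
$$w_k=A[\lambda_k](\bar X_k)\bar q_k^{(r)}+b[\lambda_k](\bar X_k,u).$$
For a resting cycle, set $w_k=0$.

Let $v_k(t,u,\dots,u^{(s-1)})$ be the value of $u^{(s)}$ that solves $P[\lambda_k](\frac d{dt})u=w_k$. The command is zero on $I_0$, and on later cycles it solves
$$u^{(s)}=\beta_kv_k+(1-\beta_k)v_{k-1},\qquad \beta_k=\beta\big((t-T_k)/\varepsilon\big), \tag{5}$$
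where $0<\varepsilon\le1$. As in [1], the command comes from a dynamic inverse of the estimated servo. The blending makes it smooth.

*Lemma 1:* There are $L_0,R,R_1$, independent of $\varepsilon$ and of the supplied estimates, such that for all $L\ge L_0$:

(a) $|U|\le R$ and $|u^{(j)}|\le c\,\varepsilon^{-j}$ for each $j$;

(b) $|\bar X_k|\le R_1$, and $|X(t)|\le R_1$ for $t\ge t_{\rm in}:=t_*(R,|X(0)|)$;

(c) a resting cycle with $T_k\ge t_{\rm in}$ ends with $|X(T_{k+1})|\le R_0$.

*Proof:* The plans and their derivatives are uniformly bounded, so $|w_k|\le c$. The vector $U'=(u,\dots,u^{(s-1)})$ satisfies $|\dot U'|\le c(|U'|+1)$. After the first time unit of a cycle, it obeys a uniformly exponentially stable linear equation with input $w_k$. Hence, on $I_k$,
$$|U'(t)|\le ce^{-(t-T_k)/c}|U'(T_k)|+c .$$
For large $L_0$, iteration bounds $U$, and differentiating (5) gives the rest of (a). Assumption 2 gives (b).

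In a resting cycle the input is zero, so $|U|\le1$ after a fixed time $c_1$. Taking $L_0\ge c_1+t_*(1,R_1)$ gives (c). ∎

Cover $\mathcal K$ by finitely many closed balls centered on $\mathcal K$. Make them small enough that the restriction of Sec. III-A holds and $|A[\lambda](X)^{-1}|\le c$ for $|X|\le R_1$. From now on, each $\lambda_k$ lies in one of these balls. Collect the estimation errors in
$$z_k=|\hat X_k-X(T_k)|+|\hat X_{k+1}-X(T_{k+1})|+\|Y(Z,U)\lambda_k\|_{\mathcal L_2(I_k)}+\|\lambda_k-\lambda_{k-1}\|.$$

*Lemma 2:* One can fix $\varepsilon\ge e^{-cL}$ so that, for every $K$,
$$\int_0^{T_{K+1}}|X-X_d|^2dt\le C_0+C\sum_{k=2}^Kz_k^2 .$$

*Proof:* In a tracking cycle, put $a_k=|\hat X_k-X_d(T_k)|\le2R_0+1$ and $\sigma_k=0$. In a resting cycle, put $a_k=0$ and $\sigma_k=1$. Consider $k\ge2$ with $T_k\ge t_{\rm in}$. Earlier cycles contribute only to $C_0$.

Suppose cycle $k$ is tracking. By (5),
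$$\zeta_k:=Y(\bar Z_k,U)\lambda_k=(1-\beta_k)P_s[\lambda_k](v_k-v_{k-1}),$$
which vanishes after $T_k+\varepsilon$. If cycle $k-1$ was tracking, its plan equals $q_d$ on $I_k$. Otherwise $\sigma_{k-1}=1$. In both cases,
$$|\zeta_k|\le c\,(a_k+\|\lambda_k-\lambda_{k-1}\|+\sigma_{k-1}).$$
Subtracting $\zeta_k$ from $Y(Z,U)\lambda_k$ cancels the last term of (3), and so
$$|q^{(r)}-\bar q_k^{(r)}|\le c\big(|X-\bar X_k|+|Y(Z,U)\lambda_k|+|\zeta_k|\big).$$
By Gronwall's inequality there is $C_1=e^{cL}$, independent of $\varepsilon$, such that
$$\sup_{I_k}|X-\bar X_k|+|\hat X_{k+1}-X(T_{k+1})|\le e_k:=C_1\big[z_k+\varepsilon(a_k+\sigma_{k-1})\big]. \tag{6}$$
Thus $|\hat X_{k+1}-X_d(T_{k+1})|\le e_k$. This distance exceeds 1 if cycle $k+1$ rests, so $a_{k+1}+\sigma_{k+1}\le e_k$.

If cycle $k$ rests, define $e_k$ by the same formula. Lemma 1(c) gives $\sigma_{k+1}\le|\hat X_{k+1}-X(T_{k+1})|\le e_k$. For either kind of cycle, therefore,
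$$\sigma_{k+1}\le e_k,\qquad a_{k+1}\le e_k+(2R_0+1)\sigma_k. \tag{7}$$

Choose $\varepsilon=1/[8(R_0+1)C_1]$. Except at the first two indices, (6) and (7) give
$$e_k\le C_1z_k+\tfrac14(e_{k-1}+e_{k-2}).$$
Hence $\sum e_k^2\le C+C\sum z_k^2$. Finally, $\sup_{I_k}|X-X_d|\le e_k+c(a_k+\sigma_k)$, and (7) completes the proof. ∎

### C. Choice of the Reading Instants

For a trial parameter $\vartheta\in O$, the outer loop simulates
$$q^{(r)}=\psi(X,\vartheta)A_\vartheta(X)^{-1}\big[P_\vartheta(\tfrac d{dt})u-b_\vartheta(X,u)\big].$$
The smooth cutoff $\psi$ equals 1 on $\{|X|\le R_1\}\times\Theta$ and has compact support in the set where $A$ is invertible.

Let $Q_k(t;x,\vartheta)$ be the simulated position, started from state $x$ at $T_k$. For $t\in[T_k,T_{k+4}]$ and $|x|\le R_1+2$, the variational equations and Lemma 1(a) bound $Q_k$ and each of its partial derivatives by $C$. Set
$$m=r(p+3N+1),\qquad L=\max\{L_0,\ D+1,\ (3m+7)(h+1)\}. \tag{8}$$
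Cycle $k$ contains the $m+1$ *slots* $T_k+(h+1)[3i,3i+1]$, $1\le i\le m+1$.

*Lemma 3:* Given the command on $I_k$ and any $m$ slots, one can choose an instant $s_i$ in each with the following property. Write $F(x,\vartheta)=(Q_k(s_i;x,\vartheta))_{i\le m}$. For every $y\in\mathbb R^{mn}$ there is a smooth map $G_y:O\to\{|x|\le R_1+2\}$, with each derivative bounded by $C$, such that
$$|G_y(\vartheta)-x|\le C|y-F(x,\vartheta)|\qquad(|x|\le R_1,\ \vartheta\in O). \tag{9}$$

*Proof:* For distinct $x,x'$ in the ball of radius $R_1+2$, consider
$$\varphi(t)=\frac{Q_k(t;x,\vartheta)-Q_k(t;x',\vartheta)}{|x-x'|}.$$
By Gronwall's inequality in both time directions, the vector $(\varphi,\dots,\varphi^{(r-1)})$ has norm at least $1/C$ on $I_k$, and its derivative has norm at most $C$. So $I_k$ splits into at most $C$ intervals, on each of which one scalar entry of this vector has modulus at least $1/C$.

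We use the sublevel estimate [19]: if a smooth real function satisfies $|f^{(j)}|\ge a>0$ on an interval, with $j\ge1$, then $\{|f|\le\eta\}$ has measure at most $c_j(\eta/a)^{1/j}$. An interval on which the large entry has order $j=0$ contributes nothing when $\eta<1/C$. Therefore
$$\big|\{t\in I_k:|\varphi(t)|\le\eta\}\big|\le C\eta^{1/r}\qquad(\eta>0).$$

By the integral mean value formula, $\varphi$ is a $C$-Lipschitz function of $(\vartheta,x,x',(x-x')/|x-x'|)$ in the supremum norm. For $\eta<1$, the family of all $\varphi$ thus contains an $\eta$-net with at most $C\eta^{-(p+3N)}$ members.

Draw the $s_i$ independently and uniformly from their slots. The probability that some member of the net has $\max_i|\varphi(s_i)|\le3\eta$ is at most $C\eta^{m/r-(p+3N)}=C\eta$. Fix $\eta\ge e^{-cL}$ so that this is less than 1. Some choice of instants then gives $\max_i|\varphi(s_i)|\ge2\eta$ for every $\varphi$. Rounding to a fixed fine grid preserves
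$$|F(x,\vartheta)-F(x',\vartheta)|\ge\eta|x-x'|. \tag{10}$$
Take the first grid choice that satisfies (10).

Next minimize $S(x)=|F(x,\vartheta)-y|^2$ over $|x|\le R_1+2$. By (10), the set $\{S<\rho^2\}$ has diameter at most $2\rho/\eta$. On its convex hull we therefore have $|F-y|\le C\rho$, and the Hessian of $S$ is at least $(2\eta^2-C\rho)I$. Fix $\rho\in[e^{-cL},\eta]$ so that this is at least $\eta^2I$.

Wherever $\min S<\rho^2$, the minimizer $x^\circ(\vartheta)$ is unique and continuous in $\vartheta$. Where it is also interior, the implicit function theorem makes it smooth, with derivatives bounded by $C$. Define
$$G_y=\psi_1(\rho^{-2}\min S)\,\psi_2(x^\circ)\,x^\circ,$$
extended by zero. Here $\psi_1,\psi_2$ are smooth with values in $[0,1]$. The first equals 1 on $[0,\frac14]$ and vanishes beyond $\frac12$. The second equals 1 for $|x|\le R_1+1$ and vanishes for $|x|\ge R_1+\frac32$.

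If $|x|\le R_1$ and $|y-F(x,\vartheta)|\le\rho/2$, then (10) gives $|x^\circ-x|\le2|y-F(x,\vartheta)|/\eta\le1$. So $G_y=x^\circ$ and (9) holds. In the remaining case, (9) follows from the boundedness of $G_y$. ∎

The seed consists of independent fair bits $\pi_k$ and independent times $t_k$, uniform on $W_k=[T_k-1,T_{k+1}+1]$. For each $k$, the outer loop does the following.

1. It discards the slot nearest to $t_k$ and reads at the instants of Lemma 3 in the other slots. Write $G_k$ for the map $G_y$ formed from these readings.
2. If $k\ge2$ and $\pi_k(1-\pi_{k-1})=1$, it also takes a *probe* reading at $t_k$.

The slots are $2(h+1)$ apart and lie at least $3(h+1)$ from the ends of the cycle. Consecutive cycles never both have probes. Hence all readings are at least $h$ apart.

### D. Adaptive Prediction and Model Adaptation

For $k\ge2$ and $t\in W_k$, define $\Phi_k(t):\mathcal H\to\mathbb R^n$ and the predicted motion by
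$$\Phi_k(t)\mu=\big\langle\,\vartheta\mapsto Q_{k-2}(t;G_{k-2}(\vartheta),\vartheta),\ \mu\,\big\rangle,\qquad \hat q_k=\Phi_k\mu_k. \tag{11}$$
The operator $\Phi_k$ and each of its time derivatives have norm at most $C$. Let $\hat X_k=(\hat q_k,\dots,\hat q_k^{(r-1)})(T_k)$. It involves the command only before $T_k$.

Put $\chi_k(t)=\beta(t-T_k+1)\beta(T_{k+1}+1-t)$ and $\Lambda_kf=f+(-1)^r(\chi_kf^{(r)})^{(r)}$. Starting from $\mu_2=\mu_3=\mu_4=0$, the first adaptation law is
$$\begin{aligned}\mu_{k+3}&=\Pi(\mu_k-\gamma_1\nabla_k),\\ \nabla_k&=4(L+2)\,\pi_k(1-\pi_{k-1})\,(\Lambda_k\Phi_k)(t_k)^*\big[\hat q_k-q-\nu\big](t_k).\end{aligned} \tag{12}$$
Here $\Pi$ projects onto a closed ball about 0 that contains $\mathcal K$. The gain $\gamma_1$ is fixed in the proof below.

Let $\hat Z_k$ be $(\hat q_k,\dots,\hat q_k^{(r)})$, projected onto a fixed ball that contains $Z(t)$ for $t\ge t_{\rm in}$. Define
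$$\hat Y_k:\mathcal H\to\mathcal L_2(I_k),\qquad \hat Y_k\lambda=Y(\hat Z_k,U)\lambda,\qquad \ell_k=\|\hat Y_k\lambda_k\|^2 .$$
Choose $\gamma_2=1/(cL)$ so that $\gamma_2\|\hat Y_k\|^2\le1$.

Each covering ball of Sec. III-B stores an estimate, initially its center. One ball $\mathcal B$ is current, and $\lambda_k$ is its estimate. For $k\ge2$, the second adaptation law replaces this estimate by
$$\lambda_k^+=\Pi_{\mathcal B}\big(\lambda_k-\gamma_2\hat Y_k^*\hat Y_k\lambda_k\big). \tag{13}$$
When the sum of $\ell_k$ over the present turn of $\mathcal B$ reaches 1, the next ball in a fixed cyclic order becomes current.

By induction, the command and reading instants in $I_k$ use only readings taken before $T_{k-1}$. Since $L>D$, we have defined an $(h,D)$-outer loop.

***Theorem 1:*** *Let Assumptions 1 and 2 hold, let $q_d,d,\nu$ be as in Sec. II-A, and let $h>0$ and $D\ge0$ be arbitrary. For every $\theta\in\Theta$ and every $X(0)$, the $(h,D)$-outer loop above keeps $X$, $U$, and all estimates bounded. For each $\kappa\in[1,2)$ and all $T>0$,*
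$$\mathbb E\int_0^T|X-X_d|^2dt\le C_0+\Gamma\,\mathbb E\Big[\int_0^T|d|^2dt+\sum_{0\le j<T}\sup_{[j,j+1]}|\nu|^\kappa\Big]. \tag{14}$$
*Here $\Gamma\le e^{c(1+h+D)}$ is independent of $X(0)$, and both constants are independent of $\theta,d,\nu,T$. If the right side is bounded in $T$, in particular if $d=\nu=0$, then $q-q_d\to0$ and $\dot q-\dot q_d\to0$ almost surely.*

*Proof:* Boundedness follows from Lemma 1, Assumption 2, and the projections. Write $\mu^*=\mu^\theta$ and
$$\delta_k^2=\int_{T_{k-2}}^{T_{k+2}}|d|^2dt+\sup_{[T_{k-2},T_{k+2}]}|\nu|^\kappa .$$
Cycles with $T_{k-2}<t_{\rm in}$ contribute only to $C_0$, so consider the others.

*Step 1: The true parameter predicts well.* The motion solves the simulation model for $\vartheta=\theta$, with the extra term $A_\theta^{-1}d$. Gronwall's inequality gives
$$\|q-Q_{k-2}(\cdot\,;x,\theta)\|_{H^r(T_{k-2},T_{k+2})}\le C\big(|x-X(T_{k-2})|+\delta_k\big).$$
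Taking $x=X(T_{k-2})$ shows that the slot readings of cycle $k-2$ are within $C\delta_k$ of $F(x,\theta)$. By (9), $|G_{k-2}(\theta)-X(T_{k-2})|\le C\delta_k$. Hence
$$\|q-\Phi_k\mu^*\|_{H^r(W_k)}\le C\delta_k. \tag{15}$$

*Step 2: The probe gives an unbiased gradient.* Let $\mathcal F_k$ be generated by $t_j$, $j\le k-1$, and $\pi_j$, $j\le k-2$. By induction, the command on $I_j$ depends only on the $t_i$ with $i\le j-2$ and the $\pi_i$ with $i\le j-3$. Thus $u,d,\nu,q$ on $[0,T_{k+2}]$ are $\mathcal F_k$-measurable, and so are $\Phi_k$ and $\mu_k$. The triple $(t_k,\pi_k,\pi_{k-1})$ is independent of $\mathcal F_k$.

Define
$$(f_1,f_2)_k=\int_{W_k}\big(f_1\cdot f_2+\chi_kf_1^{(r)}\cdot f_2^{(r)}\big)dt,\qquad \|f\|_k^2=(f,f)_k .$$
Integration by parts gives $(f_1,f_2)_k=\int_{W_k}f_1\cdot\Lambda_kf_2\,dt$. Let $f_k=\Phi_k(\mu_k-\mu^*)$. The probe has probability $1/4$ and $|W_k|=L+2$, so
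$$\mathbb E\big[\langle\nabla_k,\mu_k-\mu^*\rangle\,\big|\,\mathcal F_k\big]=(\hat q_k-q,f_k)_k-\int_{W_k}\nu\cdot\Lambda_kf_k\,dt. \tag{16}$$
By (15), the first term is at least $\frac34\|f_k\|_k^2-C\delta_k^2$.

For the second term, use the interpolation inequality
$$\|f\|_{H^{2r}}\le C\|f\|_{\mathcal L_2}^{1-2r/j}\|f\|_{H^j}^{2r/j}$$
with $j$ so large that $1-2r/j\ge2-2/\kappa$. Since $\|f_k\|_{H^j(W_k)}\le C$, Young's inequality bounds the modulus of that term by
$$C\sup_{W_k}|\nu|\;\|f_k\|_k^{2-2/\kappa}\le\tfrac14\|f_k\|_k^2+C\delta_k^2 .$$
So (16) is at least $\frac12\|f_k\|_k^2-C\delta_k^2$. Also,
$$\mathbb E\big[\|\nabla_k\|^2\,\big|\,\mathcal F_k\big]\le C\|\hat q_k-q-\nu\|_{\mathcal L_2(W_k)}^2\le C_2\|f_k\|_k^2+C\delta_k^2,$$
where $C_2=e^{cL}$ does not depend on $\kappa$. Fix $\gamma_1=1/(2C_2)$. Projection does not increase the distance to $\mu^*$, and therefore
$$\mathbb E\|\mu_{k+3}-\mu^*\|^2\le\mathbb E\|\mu_k-\mu^*\|^2-\tfrac{\gamma_1}2\,\mathbb E\|f_k\|_k^2+C\,\mathbb E\delta_k^2 .$$
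Sum this over $k$. Since $\chi_k=1$ on $I_k$, we have $\|f_k\|_{H^r(I_k)}\le C\|f_k\|_k$. With $\xi_k=\|\hat q_k-q\|_{H^r(I_k)}$, (15) then yields
$$\sum_{k=2}^K\mathbb E\xi_k^2\le C_0+C\sum_{k=2}^K\mathbb E\delta_k^2. \tag{17}$$

*Step 3: The model fits the motion.* The map $Y$ is Lipschitz in $Z$ on bounded sets, and $Y(Z,U)\mu^*=d$. Thus
$$\|\hat Y_k\mu^*\|\le\delta_k+c\xi_k,\qquad \|Y(Z,U)\lambda_k\|_{\mathcal L_2(I_k)}\le\sqrt{\ell_k}+c\xi_k. \tag{18}$$
Fix a covering ball $\mathcal B_*$ that contains $\mu^*$. Whenever it is current, expanding (13) gives
$$\|\lambda_k^+-\mu^*\|^2\le\|\lambda_k-\mu^*\|^2-\tfrac{\gamma_2}2\ell_k+2\gamma_2\|\hat Y_k\mu^*\|^2 .$$
Its estimate is unchanged between turns. So the sum $\Sigma_*$ of $\ell_k$ over its cycles up to $K$ satisfies
$$\Sigma_*\le C+4\sum_{k=2}^K\|\hat Y_k\mu^*\|^2 .$$
The ball $\mathcal B_*$ completes at most $\Sigma_*$ turns, so at most $c(\Sigma_*+1)$ turns begin in all. Each turn contributes at most $C$ to $\sum\ell_k$. Moreover, $\|\lambda_{k+1}-\lambda_k\|^2$ is at most $\gamma_2\ell_k$ within a turn and at most $c$ at a change of turn. Consequently,
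$$\sum_{k=2}^K\big(\ell_k+\|\lambda_{k+1}-\lambda_k\|^2\big)\le C_0+C\sum_{k=2}^K(\xi_k^2+\delta_k^2). \tag{19}$$

*Step 4: Tracking.* Sobolev embedding gives $|\hat X_k-X(T_k)|\le C\xi_k$. By (17)–(19),
$$\sum_{k=2}^K\mathbb Ez_k^2\le C_0+C\sum_{k=2}^{K+1}\mathbb E\delta_k^2 .$$
Setting $d$ and $\nu$ to zero from time $T$ onward does not change the motion on $[0,T]$. Lemma 2 now gives (14), because $L\le c(1+h+D)$.

If the right side of (14) is bounded in $T$, then $X-X_d\in\mathcal L_2$ almost surely. Its derivative is bounded, so it tends to zero by Barbalat's lemma. ∎

*Remark 1:* Estimate (17) is a form of modularity. Its proof uses only the bounds on the state and on the derivatives of the command, and the lag with which the command depends on the seed. Any command generator with these properties can use $\hat q_k$ as a continuous, undelayed sensor.

*Remark 2:* Neither estimate is shown to converge to $\mu^\theta$, and $\theta$ need not be identifiable. No dither is added to the command. Only the reading schedule is randomized.

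## IV. Generalizations and Further Discussions

### A. Periodic Sampling

***Theorem 2:*** *For every $h>0$, there are a family of one-joint robots covered by Proposition 1 and a reference with the following property. No outer loop that reads only at multiples of $h$ can keep $X$ bounded and satisfy (14) with finite constants. This holds even with randomized commands, no delay, and exact readings of both $q$ and $\dot q$.*

*Proof:* Let $\omega=2\pi/h$ and $q_d=1-\cos\omega t$. For $\theta\in[0,1]$, consider
$$\ddot q+2(1+\theta)\dot q+\omega^2q+\frac{\theta\omega^2}{1+\theta}=\dot u+\omega^2u+d,\qquad X(0)=0.$$
This is a PI velocity servo acting on a joint with unknown friction and load. Let $q_0$ be the response to $u$ for $\theta=0$ and $d=0$. Then $e=q_0-q_d$ is a causal functional of $u$. Substitution shows that
$$q_\theta=q_0-\frac{\theta}{1+\theta}\,q_d$$
is the response for parameter $\theta$ and disturbance $d=2\theta\dot e$. Since $q_d$ and $\dot q_d$ vanish at multiples of $h$, both motions give the same readings.

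Suppose such an outer loop exists. In its closed loop with $\theta=0$, $\dot e$ is bounded and $\mathbb E\int_0^\infty(e^2+\dot e^2)dt<\infty$. Choose $\theta>0$ so small that $2\theta\sup|\dot e|<\bar d$ with positive probability.

Apply $d=2\theta\dot e$ to robot $\theta$, switching it off permanently if its modulus reaches $\bar d$. For the same seed, the two closed loops issue the same commands until that time. So $d$ has finite expected energy. With positive probability it is never switched off, and then $q_\theta-q_d=e-\frac\theta{1+\theta}q_d\notin\mathcal L_2$. This contradicts (14). ∎

### B. The Cost of a Slow Outer Loop

***Theorem 3:*** *Consider the known inverted pendulum under a PI velocity servo,*
$$\ddot q+2\dot q+q-8\sin q=\dot u+u+d,\qquad q_d=0.$$
*If $h+2D\ge6$, every $(h,D)$-outer loop that satisfies (14) has $\Gamma\ge c_0e^{h+2D}/(1+h+D)$, where $c_0>0$ is an absolute constant.*

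*Proof:* Let $h'=\lfloor h/2\rfloor$, $l=h'+D\ge2$, and $\delta=\min\{1,\bar d\}e^{-l}$. Take $\nu=0$, and let $d=\pm\delta$ on each $[j,j+1)$, with independent fair signs.

Call an integer $j$ *blind* if no reading lies in $[j,j+h')$. Each reading spoils at most $h'\le h/2$ integers. Hence at least $T/2-O(1)$ of the integers in $[0,T)$ are blind.

Reverse the sign on $[j,j+1)$ for a blind $j$, keeping the seed fixed. The command is unchanged up to $j+l$. Let $X'$ be the new motion. If both positions stay in $[-1,1]$ on $[j,j+l]$, their suitably signed difference starts from rest and satisfies
$$\ddot y+2\dot y-3y=k(t)y+2\delta\,\mathbf 1_{[j,j+1)},\qquad k(t)\ge8\cos1-4>0 .$$
The impulse response of the left side is $(e^t-e^{-3t})/4\ge0$. Hence $y(t)\ge c_0\delta e^{t-j}$ on $[j+1,j+l]$. Decreasing $c_0$ as needed, we get
$$\int_j^{j+l}\big(|X|^2+|X'|^2\big)dt\ge c_0\delta^2e^{2l}.$$
If either position leaves $[-1,1]$, the same bound follows from Sobolev embedding, since $\delta e^l\le1$.

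Reversing a sign preserves the law of $d$. Summing over $j$ and averaging over signs and seed, (14) gives
$$2(l+1)\big[C_0+\Gamma\delta^2(T+l)\big]\ge c_0\delta^2e^{2l}\big(T/2-O(1)\big).$$
Let $T\to\infty$ and use $2l\ge h+2D-2$. ∎

For this robot, Theorems 1 and 3 show that the best gain is $e^{\Theta(h+D)}$ as $h+D\to\infty$.

### C. An Inner PID Controller With an Unlimited Integrator

The linear PID servo of [1] replaces (2) by $\dot\iota=K_I(u-q_m)+d$. It satisfies Assumption 1, with $P(z)=K_Dz^2+K_Pz+K_I$. Theorem 1 applies whenever Assumption 2 also holds, which is not true for all positive gains. With exact data, a dimension argument in the manner of [11] avoids that assumption.

***Theorem 4:*** *Let Assumption 1 hold and let $d=\nu=0$. Suppose that, for parameters in an open set $O'\supset\Theta$, (1) is analytic in all arguments, $A$ is invertible, and solutions exist for all forward time. Then some $(h,D)$-outer loop, with bounded and piecewise smooth $U$, achieves*
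$$q(t)=q_d(t)\qquad\text{for }t\ge2(p+N+1)h+D+1$$
*almost surely, for every $\theta\in\Theta$ and every $X(0)$.*

*Proof:* On each interval $[2jh,2(j+1)h]$, $0\le j\le p+N$, apply
$$u^{(s)}=\sum_{i\ge0}c_{ji}\frac{(t-2jh)^i}{i!},$$
with independent coefficients uniform on $[-1,1]$. Read once, at a uniform instant in the second half of the interval.

Call a pair $(\vartheta,x)\in O'\times\mathbb R^N$ *equivalent at stage $j$* if its model, started at $x$ and driven by the command used so far, gives the true output for every continuation of $u^{(s)}$ after $2jh$. Let $S_j$ consist of the pairs that match the first $j$ readings but are not equivalent at stage $j$. Then $S_{j+1}\subset S_j$.

Condition on the past and fix a pair in $S_j$. Each Taylor coefficient of its output mismatch at $2jh$ is a polynomial in finitely many $c_{ji}$. If all these polynomials vanished, analyticity would give equal outputs for all polynomial continuations, and density would give equivalence. So the mismatch is almost surely a nonzero analytic function of time, and the pair almost surely fails the next reading.

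Suppose that $S_j$ is covered by countably many connected analytic manifolds of dimension at most $p+N-j$, each meeting $S_j$. This holds for $j=0$. Apply the last paragraph to one point of $S_j$ in each manifold. Almost surely, the mismatch at the next reading is a nonzero analytic function on each of them. Its zero set is covered by countably many connected analytic manifolds of lower dimension. By induction, $S_{p+N+1}$ is almost surely empty.

Now hold $u^{(s)}=0$ for $D$ time units, and measurably select a pair $(\vartheta,x)\in\Theta\times\mathbb R^N$ that matches all readings. Form the plan (4) from its simulated state and solve
$$P_\vartheta(\tfrac d{dt})u=A_\vartheta(\bar X)\bar q^{(r)}+b_\vartheta(\bar X,u).$$
The command is bounded by Assumption 1. The selected model follows the plan exactly, and by equivalence so does the robot. ∎

*Remark 3:* For the arms of Sec. II-C under a linear PID servo, $\dot y^T\mathsf M\dot y+|y|^2+|\iota|^2$ grows at most exponentially under bounded commands. Theorem 4 therefore covers all positive gains when the arm's dynamics are analytic. It gives no robustness to disturbances or noise.

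## V. Conclusion

For compact smooth families of minimum-phase, ultimately bounded servoed robots, global adaptive tracking with a finite disturbance gain needs neither a fast servo nor a fast outer loop. Stored command segments and a randomized reading clock suffice at every sampling rate and delay. In general, the clock cannot be periodic, and the gain must grow exponentially with the sampling interval and the delay.

The construction requires integrals over the parameter set and nonlinear state fits, and no claim is made about its computational efficiency. Task-space tracking with unknown kinematics, and robust tracking for servos that violate Assumption 2, are not settled here.
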